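\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}

\title{Online Convex Games: The Price of Not Knowing the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V(T)$ be the minimax regret of an online game with convex losses in $[0,1]$ when the horizon $T$ is known. An algorithm that is not told the horizon must lose a constant factor with two experts, while Cai et al.\ recently showed that this factor tends to one with many experts. We determine the worst-case loss over convex games. Every game has an algorithm with regret at most $V(t)+(1+o(1))\sqrt{\frac t2\ln(V(t)/\sqrt t)}$ at all times $t$, where $o(1)\to0$ as $V(t)/\sqrt t\to\infty$, and the constant is optimal. For games of sequential Rademacher complexity $O(t^\alpha)$, with $1/2<\alpha<1$, the optimal additive term is smaller: its order is $\sqrt t\,(\ln t)^{\alpha-1/2}$. Finally, a nontrivial linear game with a symmetric set of losses has an asymptotically minimax anytime algorithm if and only if $V(t)/\sqrt t$ is unbounded.
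\end{abstract}

\section{Introduction}

In each round of an online convex game, a learner chooses an action from a convex set, and an adversary reveals a convex loss with values in $[0,1]$. The regret $R_t$ is the learner's total loss in the first $t$ rounds minus that of the best fixed comparator. Prediction with expert advice, online linear optimization and online classification are examples~\cite{CBL06}. We write $V(T)$ for the smallest bound on $R_T$ that can be guaranteed when $T$ is known.

An \emph{anytime} algorithm is given no horizon, and its worst-case regret at time $t$ is at least $V(t)$. The general method for building one is the doubling trick, which loses a constant factor when $V$ grows polynomially. For two experts some constant factor must be lost. There $V(t)\sim0.399\sqrt t$~\cite{Cover65}, and the best anytime bound is about $0.653\sqrt t$~\cite{HLPR20}. For $n$ experts, Cai, Gupta, Jiang, Liaw, Mehta, Velegkas and Wang~\cite{Cai26} recently proved the anytime bound
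\begin{equation}\label{eq:cai}
R_t\le\Bigl(1+O\bigl(\sqrt{\ln\ln n/\ln n}\bigr)\Bigr)\sqrt{t\ln n/2},
\end{equation}
which has the fixed-time leading constant~\cite{CBFHHSW97} as $n\to\infty$. These results raise two questions. Which games behave like two experts, and which like many? And how much can the horizon be worth?

\subsection{Our Contribution}

Let $\Rad(T)\le T$ be the sequential Rademacher complexity of the game, whose definition is recalled in Section~\ref{sec:prelim}. For $t,m\ge1$, set
\[
L(t):=\ln\Bigl(e+\frac{V(t)}{\sqrt t}\Bigr),
\qquad
J(m):=1+\sum_{k\ge0:\ 2^k\le m}\frac{\Rad(2^k)}{2^{k/2}}.
\]

\begin{theorem}\label{thm:upper}
In every convex game, each of the following bounds is attained by an anytime algorithm, for all $t\ge1$ and all loss sequences.
\begin{enumerate}
\item[(i)] $R_t\le V(t)+\sqrt{tL(t)/2}+\sqrt{t\ln(L(t)+2)}+7\sqrt t$.
\item[(ii)] $R_t\le V(t)+C\sqrt t\,J(L(t))$, where $C$ is an absolute constant.
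\end{enumerate}
In particular, if $\Rad(T)=O(T^\alpha)$ with $1/2<\alpha<1$, then (ii) gives $R_t\le V(t)+O\bigl(\sqrt t\,(\ln t)^{\alpha-1/2}\bigr)$.
\end{theorem}

The comparison is with the exact value $V(t)$, and no regularity of $V$ is assumed. Part (ii) says that the price at time $t$ is controlled by the same game played for only $L(t)=O(\ln t)$ rounds. Both parts are sharp.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ and all sufficiently large $v$, there is a game with $V(T)\le v\sqrt T$ for all $T$ in which every algorithm can be forced, at some time $t$, to incur
\[
R_t\ge v\sqrt t+(1-\varepsilon)\sqrt{t\ln v/2}.
\]
\item[(ii)] For every $\alpha\in(1/2,1)$, there are $c_\alpha>0$ and a game with $\Rad(T)=O(T^\alpha)$ in which every algorithm has, for infinitely many $t$, worst-case regret at least
\[
V(t)+c_\alpha\sqrt t\,(\ln t)^{\alpha-1/2}.
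\]
\end{enumerate}
The losses in these games are affine.
\end{theorem}

Call a game \emph{symmetric} if $1-\ell$ is an allowed loss whenever $\ell$ is. This covers expert advice, binary classification and, after normalization, online linear optimization with a centrally symmetric set of loss vectors. For these games we answer the first question completely.

\begin{theorem}\label{thm:iff}
Consider a symmetric game in which some loss differs by $\sigma>0$ between two comparators. An algorithm with worst-case regret $(1+o(1))V(t)$ as $t\to\infty$ exists if and only if $V(t)/\sqrt t$ is unbounded. If $v:=\limsup_tV(t)/\sqrt t$ is finite, then $v>0$ and every algorithm satisfies
\[
\limsup_{t\to\infty}\ \sup_{\ell_1,\dots,\ell_t}\frac{R_t}{\sqrt t}\ \ge\ \Bigl(1+\frac{p^2}3\Bigr)v,
\qquad p:=\Pr\bigl(|\mathcal N(0,1)|\ge4v/\sigma\bigr).
\]
\end{theorem}

Thus, along any sequence of symmetric games with $\sigma=1$ and finite $v$, the ratio of the anytime and fixed-time constants tends to one exactly when $v\to\infty$. We give three applications.
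\begin{itemize}
\item For $n$ experts, Theorem~\ref{thm:upper} recovers \eqref{eq:cai}. Theorem~\ref{thm:lower}(i), with $v=\sqrt{\ln n/2}$, shows that the overhead $\sqrt{\ln\ln n/\ln n}$ is necessary in another game with the same fixed-time bound.
\item For a binary class of Littlestone dimension $d\ge2$, we have $V(t)=\Theta(\sqrt{dt})$ for $t\ge d$~\cite{BPS09,Alon21}. An unknown horizon adds only $O(\sqrt{t\ln d})$ to the exact minimax regret of the class.
\item For linear optimization over the unit ball of $\ell_q$, $2<q<\infty$, with losses in the dual ball, $V(t)$ and $\Rad(t)$ have order $t^{1-1/q}$~\cite{SST11}. An unknown horizon adds $O(\sqrt t\,(\ln t)^{1/2-1/q})$.
\end{itemize}

The algorithm for Theorem~\ref{thm:upper}(i) is an explicit reduction to fixed-horizon algorithms. The one for (ii) comes from a minimax argument, and we do not claim that it is efficient. Theorem~\ref{thm:lower} concerns the worst game of a given complexity, and a particular game may pay less. We do not determine the best ratio when $V(t)/\sqrt t$ is small.

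\subsection{High-Level Proof Overview}

It suffices to guess $V(t)$ to within $\sqrt t$, which leaves about $e^{L}$ candidate horizons in each dyadic interval. Multiplicative Weights Update (MWU) over the corresponding algorithms costs about $\sqrt{tL/2}$. A weighted form of regret matching joins all dyadic intervals for another $O(\sqrt t)$, without restarts. This proves Theorem~\ref{thm:upper}(i).

For part (ii) we take the adversary's side. A hard instance is a random loss sequence with a stopping time. Suppose that the rounded stopping time is revealed at the start. It carries about $L$ nats of information, and so it biases the losses slightly. Changing about $\sqrt{tL}$ of the losses removes the bias and produces a fixed-horizon instance.

Charging one unit per change would give $\sqrt{tL}$ again. However, the changes matter only through their total effect on a single comparator. We estimate that total from about $L$ random samples. The unpredictable part of the samples is controlled by $\Rad(L)$. The predictable part is a bias of the original kind, caused by half as much information. Iterating produces the sum $J(L)$.

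For the lower bounds we build $M$ families of comparators. Each family can force regret $M\sqrt t$ at its own deadline, and noticeably less at other times. Each also has its own noise coordinate. A learner who knows the horizon has to guard against the noise of only a few families. An adversary who chooses when to stop can inspect all $M$ in turn and stop at a lucky one.

\subsection{Related Work}

\emph{The anytime setting.} The closest work is~\cite{Cai26}. The idea of aggregating a grid of horizon-tuned algorithms at a lower-order cost is theirs, and Theorem~\ref{thm:upper}(i) develops it with a different grid and master. Our main new arguments are those for part (ii) and for the lower bounds. Luo and Schapire~\cite{LS14} mixed predictions over horizons and proved a separation for two experts, where Harvey, Liaw, Perkins and Randhawa~\cite{HLPR20} later found the exact constant. Harvey, Liaw and Portella~\cite{HLP24} treated many independent experts in continuous time. Calder and Drenska~\cite{CD26} apply~\cite{Cai26} to geometric stopping. In offline optimization, Zoll and Grimmer~\cite{ZG26} show that no fixed-step subgradient method is exactly optimal at all horizons.

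\emph{Minimax duality.} We use the duality and symmetrization methods of~\cite{AABR09,RST15,FRS15}, and a Bellman function in the style of~\cite{FRS18}. Sequential complexities determine regret at best up to constant factors, so we apply them only to the correction term.

\emph{Techniques.} Lemma~\ref{lem:master} combines regret matching~\cite{HM00} with sleeping experts~\cite{BM07}. Bounding a drift by mutual information is standard in the enlargement of filtrations~\cite{ADI06} and in Bayesian regret analysis~\cite{RVR16}. Our sampling step is a form of Maurey's empirical method~\cite{Pisier81}. Chaining and mutual information are combined in a different way in~\cite{AAV18}. The squared-loss predictor in Section~\ref{sec:lower} is that of Vovk~\cite{Vovk01} and Azoury and Warmuth~\cite{AW01}.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

A \emph{convex game} consists of a compact convex action set $\cA$ in a Hausdorff topological vector space, a nonempty comparator set $\cU\subseteq\cA$, and a family $\cL$ of continuous convex functions $\cA\to[0,1]$. An algorithm maps each history $(\ell_1,\dots,\ell_{t-1})$ to an action $a_t$. We set
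\[
R_t:=\sum_{s\le t}\ell_s(a_s)-\inf_{u\in\cU}\sum_{s\le t}\ell_s(u),
\qquad
V(T):=\inf_{\text{algorithms}}\ \sup_{\ell_1,\dots,\ell_T\in\cL}R_T.
\]
The algorithms form a product of copies of $\cA$, which is compact. Hence some algorithm $A_T$ attains $V(T)$.

We assume that $\cL$ contains a constant function $\ell^\circ$, so that the adversary may pass. Then $A_T$ satisfies $R_t\le V(T)$ for every $t\le T$. Allowing passes does not change $V$ if $\cU=\cA$ or if the game is symmetric, because the adversary can already extend a sequence without lowering the expected regret. In the first case it samples from the past losses, and in the second it chooses fairly between $\ell$ and $1-\ell$.

For a bounded function $f$ on $\cU$, write $h(f):=\sup_{u\in\cU}f(u)$. The sequential Rademacher complexity is
\[
\Rad(T):=\sup\ \E\,h\Bigl(\sum_{s\le T}\epsilon_s\ell_s\Bigr).
\]
Here the $\epsilon_s$ are independent uniform signs, and the supremum is over all \emph{predictable} choices $\ell_s=\ell_s(\epsilon_1,\dots,\epsilon_{s-1})\in\cL$. Both $V$ and $\Rad$ are nonnegative, nondecreasing, subadditive and at most $T$. Consequently,
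\begin{equation}\label{eq:regular}
|L(t)-L(s)|\le\ln2\quad(s\le t\le2s),
\qquad
J(\lambda m)\le6\sqrt\lambda\,J(m)\quad(\lambda,m\ge1).
\end{equation}
The second inequality holds because each summand of $J$ is at most $\sqrt2$ times the previous one.

Let $I_k$ be the set of integers in $[2^k,2^{k+1})$. For $t\in I_k$, let $\bar t$ be the largest $t'\in I_k$ with $\lfloor V(t')/2^{k/2}\rfloor=\lfloor V(t)/2^{k/2}\rfloor$. Since $V\le2V(2^k)$ on $I_k$,
\begin{equation}\label{eq:grid}
t\le\bar t,\qquad V(\bar t)\le V(t)+\sqrt t,\qquad
\bigl|\{\bar t:t\in I_k\}\bigr|\le2e^{L(2^k)}.
\end{equation}

We recall the standard guarantee for MWU~\cite[Theorem~2.2 and its proof]{CBL06}. Given $M$ algorithms, a prior $\pi$ and a rate $\eta>0$, play the exponentially weighted average of their actions. At every time $t$, the resulting total loss exceeds that of algorithm $j$ by at most
\begin{equation}\label{eq:mwu}
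\frac1\eta\ln\frac1{\pi_j}+\frac{\eta t}8.
\end{equation}
With the uniform prior and $\eta$ tuned to a real number $T$, this is at most $\sqrt{T\ln M/2}$ for all $t\le T$.

\section{Aggregating Algorithms With Deadlines}

We first combine one algorithm for each dyadic interval. All algorithms see the loss sequence from round one.

\begin{lemma}\label{lem:master}
Given algorithms $B_0,B_1,\dots$, there is an algorithm whose total loss exceeds that of $B_k$ by at most $5\sqrt t$, for every $k$ and every $t\in I_k$.
\end{lemma}

\begin{proof}
Call $k$ awake in round $s$ if $2^{k/2}\le s<2^{k+1}$. Finitely many indices are awake in each round. Let $b_{k,s}$ be the action of $B_k$, and let $r_{k,t}$ be the sum of $\ell_s(a_s)-\ell_s(b_{k,s})$ over the rounds $s\le t$ in which $k$ is awake. In round $s$, play the average of the awake $b_{k,s}$ with weights proportional to $2^{-k/2}(r_{k,s-1})_+$. If all weights vanish, play any action.

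Let $\Phi_t:=\sum_k2^{-k/2}(r_{k,t})_+^2$, and apply $(r+d)_+^2\le r_+^2+2r_+d+d^2$ to each awake term. The linear terms have nonpositive sum, by convexity of $\ell_s$. Therefore
\[
\Phi_s-\Phi_{s-1}\le\sum_{k:\ 2^{k+1}>s}2^{-k/2}\le\frac5{\sqrt s},
\]
and $\Phi_t\le10\sqrt t$. For $t\in I_k$ this gives $r_{k,t}\le\sqrt{10t}$. The rounds before $k$ wakes contribute at most $2^{k/2}\le\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Fix $k$, and let $\Lambda:=L(2^k)\ge1$. For $j=1,\dots,\lceil\Lambda\rceil$, run MWU over $\{A_{\bar t}:t\in I_k\}$, tuned to $2^k(1+j/\lceil\Lambda\rceil)$. Let $B_k$ be MWU over these $\lceil\Lambda\rceil$ algorithms, tuned to $2^{k+1}$.

For $t\in I_k$, one of the tunings lies in $[t,(1+1/\Lambda)t]$. By \eqref{eq:grid}, the regret of $B_k$ at time $t$ is at most
\[
V(t)+\sqrt t+\sqrt{\tfrac t2(1+1/\Lambda)(\Lambda+1)}+\sqrt{t\ln\lceil\Lambda\rceil}.
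\]
By \eqref{eq:regular}, $\Lambda\le L(t)+\ln2$. Hence $\lceil\Lambda\rceil\le L(t)+2$, and the third term is
\[
\sqrt{t/2}\,\bigl(\sqrt\Lambda+1/\sqrt\Lambda\bigr)\le\sqrt{tL(t)/2}+\sqrt t.
\]
Lemma~\ref{lem:master} completes the proof.
\end{proof}

\section{The Cost of Revealing the Horizon}\label{sec:info}

This section proves Theorem~\ref{thm:upper}(ii). Lemma~\ref{lem:dual} reduces the problem to random adversaries. Lemma~\ref{lem:sparse} bounds martingales with few effective steps. Lemma~\ref{lem:drift}, the main step, bounds the drift caused by side information. Lemma~\ref{lem:couple} then bounds the cost of removing that drift.

All probability spaces in this section are finite. Entropy $H$ and mutual information $I(\cdot\,;\cdot)$ are measured in nats.

A \emph{random adversary} is a random sequence $(\ell_1,\dots,\ell_N)\in\cL^N$ with finite support. Let $P_s$ be the law of $\ell_s$ given $\ell_1,\dots,\ell_{s-1}$, and put
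\[
\beta(P):=\min_{a\in\cA}\E_{\ell\sim P}\,\ell(a),
\qquad
D_t:=\sum_{s\le t}\beta(P_s)-\inf_{u\in\cU}\sum_{s\le t}\ell_s(u).
\]

\begin{lemma}\label{lem:dual}
We have $V(T)=\sup\E D_T$, where the supremum is over random adversaries. Moreover, let $B:\mathbb N\to\mathbb R$ satisfy $\E D_\tau\le\E B(\tau)$ for every $N$, every random adversary of length $N$ and every stopping time $1\le\tau\le N$. Then some algorithm guarantees $R_t\le B(t)$ for all $t$.
\end{lemma}

\begin{proof}
Fix $N$. For a history $x=(\ell_1,\dots,\ell_t)$, let $\phi(x):=-\inf_u\sum_{s\le t}\ell_s(u)-B(t)$. Define $W_N:=\phi$ and, going backwards,
\[
C_t(x):=\min_{a\in\cA}\sup_{\ell\in\cL}\bigl[\ell(a)+W_{t+1}(x,\ell)\bigr],
\qquad W_t:=\max\{\phi,C_t\}\ \ (t\ge1),\qquad W_0:=C_0.
\]
Fan's minimax theorem~\cite{Fan53} allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, for a payoff that is continuous and convex in the first variable and concave in the second. It gives
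\[
C_t(x)=\sup_P\bigl[\beta(P)+\E_{\ell\sim P}W_{t+1}(x,\ell)\bigr],
\]
where $P$ ranges over finitely supported laws. Choose a nearly optimal $P$ at each history, and stop when $W_t=\phi$. This shows that $W_0\le\sup\E[D_\tau-B(\tau)]\le0$.

Playing the minimizing actions keeps $\sum_{s\le t}\ell_s(a_s)+W_t\le W_0$, and so guarantees $R_t\le B(t)$ for $t\le N$. The algorithms with this guarantee form closed nonempty sets that decrease with $N$. By compactness they have a common element. The same recursion with $B=0$ and no option to stop gives the formula for $V(T)$.
\end{proof}

Let $\cD:=\{\ell-\ell':\ell,\ell'\in\cL\}$. This set is symmetric, contains $0$, and consists of functions with values in $[-1,1]$.

\begin{lemma}\label{lem:sparse}
Let $d_s=\kappa_sf_s$, where $\kappa_s\in[0,1]$ and $f_s\in\cD$ are adapted to a filtration $(\cG_s)$. For either sign and every integer $m\ge1$,
\[
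\E\,h\Bigl(\pm\sum_s\bigl(d_s-\E[d_s\mid\cG_{s-1}]\bigr)\Bigr)
\le4\Rad(m)\Bigl(1+\frac2m\,\E\sum_s\kappa_s\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\lambda:=4\Rad(m)/m$, and define
\[
\Psi(f):=\sup\ \E\Bigl[h\Bigl(f+\sum_{s\le\nu}\epsilon_sg_s\Bigr)-\lambda\nu\Bigr].
\]
The supremum is over predictable $g_s\in\cD-\cD$ and bounded stopping times $\nu\ge0$ of a sequence of independent uniform signs. The function $\Psi$ is convex, and $h\le\Psi\le h+\Psi(0)$.

To bound $\Psi(0)$, set $g_s=0$ after $\nu$ and split the rounds into batches of length $m$. Each $g_s$ has the form $\ell^1-\ell^2-\ell^3+\ell^4$. So, given the past, the value of $h$ on the sum over one batch has mean at most $4\Rad(m)$. Whether a batch is begun is known at its start, and at most $1+\nu/m$ batches are begun. Subadditivity of $h$ gives $\Psi(0)\le4\Rad(m)$.

Fix $f$. The map $g\mapsto\frac12\Psi(f+g)+\frac12\Psi(f-g)-\Psi(f)$ is convex and vanishes at $0$. It is at most $\lambda$ on $\cD-\cD$, because $g$ may be used as the first step in the definition of $\Psi(f)$. Hence it is at most $\kappa\lambda$ on $\kappa\operatorname{conv}(\cD-\cD)$, for $\kappa\in[0,1]$.

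Given $\cG_{s-1}$, let $(\kappa_s',f_s')$ be an independent copy of $(\kappa_s,f_s)$, and let $d_s':=\kappa_s'f_s'$. The difference $d_s-d_s'$ is symmetric and lies in $\max(\kappa_s,\kappa_s')\operatorname{conv}(\cD-\cD)$. With all expectations conditional on $\cG_{s-1}$, Jensen's inequality gives
\[
\E\Psi\bigl(f\pm(d_s-\E d_s)\bigr)\le\E\Psi(f+d_s-d_s')\le\Psi(f)+2\lambda\E\kappa_s.
\]
Apply this along the partial sums, and use $h\le\Psi$.
\end{proof}

For the next lemma, fix a filtration $\cB_1\subseteq\dots\subseteq\cB_{n+1}$. For $s\le n$, let $f_s\in\cD$ be $\cB_s$-measurable. Let $\epsilon_s$ be a $\cB_{s+1}$-measurable sign that is uniform given $\cB_s$. A larger filtration $\cH_s\supseteq\cB_s$ has \emph{drift} $\mu_s:=\E[\epsilon_s\mid\cH_s]$.

If $\cH_s\subseteq\cB_s\vee\sigma(Z)$ for all $s$ and some random variable $Z$, then Jensen's inequality, Pinsker's inequality and the chain rule give
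\begin{equation}\label{eq:info}
\sum_s\E\mu_s^2\le2\sum_sI(Z;\epsilon_s\mid\cB_s)\le2I(Z;\cB_{n+1}).
\end{equation}

\begin{lemma}\label{lem:drift}
If $\sum_s\E\mu_s^2\le2^k$ for an integer $k\ge0$, then $\E\,h\bigl(\sum_s\mu_sf_s\bigr)\le56\sqrt n\,J(2^k)$.
\end{lemma}

\begin{proof}
We use induction on $k$, over all probability spaces and filtrations. Let $m:=2^k$. By Cauchy--Schwarz, $\E\sum_s|\mu_s|\le\sqrt{nm}$, which settles $k=0$. If $m\ge2n$, then $\sum_s\mu_s^2\le m/2$ and the induction hypothesis applies. So assume that $2\le m<2n$, and put
\[
\delta:=\sqrt{m/n}<\sqrt2,\qquad\rho:=\delta/8.
\]
Given the original sample point $\omega$, draw independent $\xi_1,\dots,\xi_n\in\{-1,0,1\}$ with
\[
\Pr(\xi_s=\pm1\mid\omega)=\rho\bigl(\delta+(\pm\mu_s)_+\bigr).
\]
This is possible because $2\rho\delta+\rho<1$. We have
\begin{equation}\label{eq:samples}
\E[\xi_s\mid\omega]=\rho\mu_s,
\qquad
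\E\sum_s|\xi_s|\le2\rho\delta n+\rho\sqrt{nm}=\frac{3m}8.
\end{equation}

\emph{The samples carry less information.} Let $\pi$ be the law with mass $\rho\delta$ at each of $\pm1$ and mass $1-2\rho\delta\ge1/2$ at $0$. Relative entropy is at most the $\chi^2$ divergence, so
\[
\mathrm{KL}\bigl(\operatorname{law}(\xi_s\mid\omega)\,\|\,\pi\bigr)
\le\frac{\rho^2\mu_s^2}{\rho\delta}+2\rho^2\mu_s^2\le\frac{\mu_s^2}4.
\]
It follows that
\[
I(\xi;\cB_{n+1})\le I(\xi;\omega)\le\E\,\mathrm{KL}\bigl(\operatorname{law}(\xi\mid\omega)\,\|\,\pi^{\otimes n}\bigr)\le m/4.
\]
Let $\mu'_s$ be the drift of the filtration $\cH'_s:=\cB_s\vee\sigma(\xi_1,\dots,\xi_{s-1})$. By \eqref{eq:info}, $\sum_s\E(\mu'_s)^2\le m/2$.

\emph{Their predictable part is the new drift.} The law of $(\xi_1,\dots,\xi_{s-1})$ given $\omega$ is $\cH_s$-measurable. Hence $\E[\epsilon_s\mid\cH_s,\xi_1,\dots,\xi_{s-1}]=\mu_s$, and the tower property gives $\mu'_s=\E[\mu_s\mid\cH'_s]$. Therefore
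\[
\E[\xi_sf_s\mid\cH'_s]=\rho\mu'_sf_s.
\]
Apply Lemma~\ref{lem:sparse} with $\cG_s=\cH'_{s+1}$, $d_s=\xi_sf_s$ and $\kappa_s=|\xi_s|$. By \eqref{eq:samples}, its bound is at most $7\Rad(m)$. Jensen's inequality given $\omega$, followed by subadditivity of $h$, now yields
\[
\E\,h\Bigl(\sum_s\mu_sf_s\Bigr)
\le\frac1\rho\,\E\,h\Bigl(\sum_s\xi_sf_s\Bigr)
\le56\sqrt n\,\frac{\Rad(m)}{\sqrt m}+\E\,h\Bigl(\sum_s\mu'_sf_s\Bigr).
\]
By induction, the last term is at most $56\sqrt n\,J(m/2)$. The two terms sum to at most $56\sqrt n\,J(m)$.
\end{proof}

Now let $\theta$ be a random variable defined jointly with a random adversary. Let $Q_s$ be the law of $\ell_s$ given $\theta,\ell_1,\dots,\ell_{s-1}$. Take a maximal coupling of $Q_s$ and $P_s$. Given $\theta$ and the whole sequence, draw $\ell'_s$ from the law of its second coordinate given that its first coordinate is $\ell_s$, independently over $s$. Let $\cG_s$ be generated by $\theta$ and the pairs $(\ell_r,\ell'_r)$ for $r\le s$. Given $\cG_{s-1}$,
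\begin{equation}\label{eq:coupling}
\ell_s\sim Q_s,\qquad\ell'_s\sim P_s,\qquad\Pr(\ell'_s\ne\ell_s\mid\cG_{s-1})=\mathrm{TV}(P_s,Q_s).
\end{equation}

\begin{lemma}\label{lem:couple}
Let $S$ be an interval of $n$ rounds, where $n$ is a power of two. If $m\ge\max\{1,H(\theta)\}$, then
\[
\E\,h\Bigl(\sum_{s\in S}(\ell'_s-\ell_s)\Bigr)\le88\sqrt n\,J(4m).
\]
\end{lemma}

\begin{proof}
All sums are over $S$. After rounding $m$ up to a power of two, it suffices to prove the bound $88\sqrt n\,J(2m)$. Let $m':=\min(m,n)$. Whenever $\E\sum_s\kappa_s\le\sqrt{2nm}$, we also have $\E\sum_s\kappa_s\le\sqrt{2nm'}$. The bound of Lemma~\ref{lem:sparse} with parameter $m'$ is then at most
\begin{equation}\label{eq:sixteen}
16\sqrt{n/m'}\,\Rad(m')\le16\sqrt n\,J(m).
\end{equation}

By the chain rule, $\sum_s\E\,\mathrm{KL}(Q_s\|P_s)\le H(\theta)\le m$. Pinsker's inequality and \eqref{eq:coupling} show that the expected number of rounds with $\ell'_s\ne\ell_s$ is at most $\sqrt{nm/2}$. Let $b_s:=\E_{P_s}\ell-\E_{Q_s}\ell$, a function on $\cU$. Applying \eqref{eq:sixteen} with $\kappa_s=\mathbf 1\{\ell'_s\ne\ell_s\}$ gives
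\begin{equation}\label{eq:stepone}
\E\,h\Bigl(\sum_s(\ell'_s-\ell_s)\Bigr)\le16\sqrt n\,J(m)+\E\,h\Bigl(\sum_sb_s\Bigr).
\end{equation}

We next express $b_s$ through biased signs. Given $\theta$ and the original sequence, draw $\tilde\ell_s\sim P_s$ and a uniform sign $\epsilon_s$, all independently. Set $(x_s,y_s):=(\tilde\ell_s,\ell_s)$ if $\epsilon_s=1$, and $(x_s,y_s):=(\ell_s,\tilde\ell_s)$ otherwise. Then $f_s:=x_s-y_s$ satisfies $\tilde\ell_s-\ell_s=\epsilon_sf_s$. Let $\cE_s$ be generated by all $\ell_r,\tilde\ell_r,\epsilon_r$ with $r\le s$, and put
\[
\cB_s:=\cE_{s-1}\vee\sigma(x_s,y_s),\qquad\cH_s:=\cB_s\vee\sigma(\theta).
\]
The final member of the filtration $\cB$ is $\cE_{\max S}$.

Given $\cE_{s-1}$, the losses $\ell_s$ and $\tilde\ell_s$ are independent with law $P_s$. So $\epsilon_s$ is uniform given $\cB_s$. By \eqref{eq:info}, the drift $\mu_s$ of $\cH$ satisfies $\sum_s\E\mu_s^2\le2m$, and hence $\E\sum_s|\mu_s|\le\sqrt{2nm}$. Moreover,
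\[
b_s=\E[\epsilon_sf_s\mid\cE_{s-1},\theta]=\E[\mu_sf_s\mid\cE_{s-1},\theta].
\]
Apply \eqref{eq:sixteen} to $d_s=\mu_sf_s$, with the minus sign, and then apply Lemma~\ref{lem:drift}:
\[
\E\,h\Bigl(\sum_sb_s\Bigr)\le16\sqrt n\,J(m)+\E\,h\Bigl(\sum_s\mu_sf_s\Bigr)\le72\sqrt n\,J(2m).
\]
Together with \eqref{eq:stepone}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
We verify the hypothesis of Lemma~\ref{lem:dual}. Fix a random adversary and a stopping time $\tau$. We may assume that $\ell_s=\ell^\circ$ for $s>\tau$, and pad the sequence to the end of a dyadic interval. Take $\theta:=\bar\tau$ and construct $(\ell'_s)$ as above. Note that $\ell'_s=\ell^\circ$ for $s>\tau$.

Run $A_\theta$ on $(\ell'_s)$. Its action in round $s$ and the event $\{s\le\tau\}$ are $\cG_{s-1}$-measurable. By \eqref{eq:coupling}, its conditional expected loss in that round is at least $\beta(P_s)$. Its regret at time $\tau\le\theta$ is at most $V(\theta)$. Thus
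\[
\E\Bigl[\sum_{s\le\tau}\beta(P_s)-\inf_u\sum_{s\le\tau}\ell'_s(u)\Bigr]\le\E V(\theta).
\]
Since $\inf f'-\inf f\le h(f'-f)$, subadditivity of $h$ and \eqref{eq:grid} give
\begin{equation}\label{eq:split}
\E D_\tau\le\E\bigl[V(\tau)+\sqrt\tau\bigr]+\sum_{i\ge0}\E\,h\Bigl(\sum_{s\in I_i}(\ell'_s-\ell_s)\Bigr).
\end{equation}

Let $K:=\lfloor\log_2\tau\rfloor$. The sum over $I_i$ vanishes outside the event $E_i:=\{K\ge i\}$. This event is determined before round $2^i$, so conditioning on it does not change $P_s$ or $Q_s$ for $s\in I_i$.

To bound the entropy of $\theta$ on $E_i$, give each possible value in $I_k$, for $k\ge i$, the weight $2^{-(k-i+2)}e^{-L(2^k)}$. By \eqref{eq:grid}, these weights sum to at most one. Gibbs' inequality and \eqref{eq:regular} bound that entropy by
\[
\E\bigl[(K-i+2)\ln2+L(2^K)\bigm|E_i\bigr]\le3L(2^i)\,\E[K-i+1\mid E_i].
\]
Apply Lemma~\ref{lem:couple} conditionally on $E_i$, and use the growth bound on $J$ in \eqref{eq:regular}. With absolute constants $C_1,C_2$, the $i$th term of the sum in \eqref{eq:split} is at most
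\[
C_12^{i/2}J(L(2^i))\,\E\bigl[\mathbf 1_{E_i}(K-i+1)\bigr]
\le C_2\,\E\bigl[\mathbf 1_{E_i}2^{i/2}(K-i+1)^2J(L(\tau))\bigr].
\]
The last step uses $L(2^i)\le2(K-i+1)L(\tau)$ on $E_i$. Finally,
\[
\sum_{i\le K}2^{i/2}(K-i+1)^2=O(2^{K/2})=O(\sqrt\tau).
\]
Hence $\E D_\tau\le\E[V(\tau)+C\sqrt\tau\,J(L(\tau))]$, as required.

If $\Rad(T)=O(T^\alpha)$ with $\alpha>1/2$, then $J(m)=O(m^{\alpha-1/2})$. The last assertion of the theorem follows from $L(t)\le\ln(e+\sqrt t)$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

Both lower bounds use the following game $\Gamma(M,N,\sigma)$. Let $M\ge2$ be an integer and let $N$ be a multiple of $M$. Put $c:=M/\sqrt N$, and assume that $\sigma>0$ and $\sigma+4c\le1$. For $j\in[M]:=\{1,\dots,M\}$, define
\[
T_j:=N+jN/M,\qquad c_j:=M/\sqrt{T_j}\le c.
\]
A pure action is a pair $(j,w)\in[M]\times[-1,1]^{2N}$. The adversary either passes or chooses a triple $(i,y,g)\in[2N]\times\{\pm1\}\times\{0,1\}^M$. In the latter case the loss of $(j,w)$ is
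\[
c+\sigma g_j+c_j\,\mathbf 1\{i\le T_j\}\,(w_i^2-2yw_i)\ \in\ [0,\sigma+4c].
\]
The set $\cA=\cU$ consists of the probability measures on pure actions, with the weak topology, and losses are extended by expectation. They are affine, so the best comparator may be taken to be pure.

\begin{lemma}\label{lem:fixed}
In $\Gamma(M,N,\sigma)$, we have $V(T)\le(M+5)\sqrt T$ for all $T$.
\end{lemma}

\begin{proof}
First consider one coordinate $i$. Let $y_1,y_2,\dots$ be its labels in the order of their appearance, with partial sums $S_k$. At its $k$th appearance, predict $z_k:=S_{k-1}/k$. Then
\[
z_k^2-2y_kz_k+\frac{S_k^2}k=\Bigl(\frac1k+\frac1{k^2}\Bigr)S_{k-1}^2+\frac1k.
\]
The best fixed prediction has total loss $-S_n^2/n$ after $n\ge1$ appearances. Summing the identity shows that the regret equals
\[
\sum_{k=1}^n\frac1k-\sum_{k=2}^n\frac{S_{k-1}^2}{k^2(k-1)}.
\]
This is $1$ for $n=1$. For $n\ge2$ it is at most $r_n:=\sum_{k\le n}1/k-1/4$, because $S_1^2=1$.

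The inequality $r_n^2\le(1+9n)/10$ holds for $n=2,3,4$ by direct calculation. It extends to all larger $n$, since $r_n^2-r_{n-1}^2\le2r_n/n\le2r_5/5<9/10$ for $n\ge5$. So the regret after $n\ge0$ appearances is at most $\psi(n)$, where
\[
\psi(x):=\min\bigl\{x,\sqrt{(1+9x)/10}\bigr\}
\]
is concave and increasing.

Let algorithm $j$ play $(j,w)$, using this rule in every coordinate. Put $\delta_j:=|T-T_j|/\max(T,T_j)$. By concavity, its regret at time $T$ against all comparators $(j,\cdot)$ is at most
\[
c_jT_j\,\psi(T/T_j)\le M\sqrt T\,(1-\delta_j/20).
\]
Indeed, for $x=T/T_j$, the ratio $\psi(x)/\sqrt x$ is at most $\sqrt{1-\delta_j}$ if $x\le1$, and at most $\sqrt{1-\delta_j/10}$ if $x\ge1$.

Combine these $M$ algorithms by MWU, with $\eta=1/\sqrt T$ and prior $\pi_j=e^{-M\delta_j/20}/Z$. By \eqref{eq:mwu}, the regret is at most $(M+\ln Z+1/8)\sqrt T$. We have $\delta_j\ge|\min(T,2N)-T_j|/(2N)$, and the $T_j$ are spaced $N/M$ apart. Hence $Z\le2\sum_{k\ge0}e^{-k/40}\le82$, and $\ln Z+1/8<5$.
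\end{proof}

\begin{lemma}\label{lem:stop}
For every $\varepsilon\in(0,1)$ there is $M_0$ such that the following holds when $M\ge M_0$. Every algorithm for $\Gamma(M,N,\sigma)$ can be forced, at some $t\in(N,2N]$, to incur
\[
R_t\ge\Bigl(M+(1-\varepsilon)\sigma\sqrt{\ln M/2}\Bigr)\sqrt t.
\]
\end{lemma}

\begin{proof}
In round $s\le2N$, play $i=s$ with independent uniform $y_s$ and $g_s$. Every action has conditional expected loss at least $c+\sigma/2$. The variables
\[
G_j:=\frac1{\sqrt{T_j}}\sum_{s\le T_j}\Bigl(\frac12-g_{s,j}\Bigr)
\]
are independent, with mean zero and variance $1/4$. At time $T_j$, the comparator $(j,w)$ with $w_s=y_s$ has total loss $(c+\sigma/2)T_j-(M+\sigma G_j)\sqrt{T_j}$.

Let $\lambda:=(1-\varepsilon/2)\sqrt{\ln M/2}$. Let $j^*$ be the first $j<M$ with $G_j\ge\lambda$, or $M$ if there is none. Then $\tau:=T_{j^*}$ is a bounded stopping time, so
\[
\E R_\tau\ge\E\bigl[(M+\sigma G_{j^*})\sqrt\tau\bigr].
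\]
Put $q:=\Pr(j^*=M)$. The variable $G_M$ has mean zero and is independent of this event. Since $N\le\tau\le2N$,
\[
\E[G_{j^*}\sqrt\tau]\ge\lambda\bigl(\E\sqrt\tau-q\sqrt{2N}\bigr)\ge\lambda(1-\sqrt2\,q)\,\E\sqrt\tau.
\]

The probability that a standardized binomial variable with $n$ fair trials exceeds $x$ is asymptotic to the Gaussian tail when $x\to\infty$ and $x^3/\sqrt n\to0$~\cite[Section~VII.6]{Feller68}. Since $T_j\ge M$, this gives $\Pr(G_j\ge\lambda)\ge M^{-(1-\varepsilon/2)^2-o(1)}$, uniformly in $j$ and $N$. By independence, $q\to0$ as $M\to\infty$. Once $\sqrt2\,q\le\varepsilon/2$, the claimed inequality holds in expectation at time $\tau$, and therefore for some outcome.
\end{proof}

\begin{lemma}\label{lem:rad}
In $\Gamma(M,N,\sigma)$, we have $\Rad(T)\le\sigma\min\{T,\sqrt{T\ln M}\}+5c\min\{T,\sqrt{NT}\}$.
\end{lemma}

\begin{proof}
Constants have mean zero after multiplication by the signs. By Hoeffding's lemma, the terms $\sigma g_j$ contribute at most $\sigma\min\{T,\sqrt{T\ln M/2}\}$. Uniformly in $(j,w)$, the remaining terms sum to at most
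\[
c\sum_{i\le2N}\Bigl(\Bigl|\sum_{s:\,i_s=i}\epsilon_s\Bigr|+2\Bigl|\sum_{s:\,i_s=i}\epsilon_sy_s\Bigr|\Bigr)\le3cT.
\]
Let $n_i$ count the appearances of $i$. Both inner sums have second moment $\E n_i$, because $i_s$ and $y_s$ are predictable. So the expectation is also at most $3c\sum_i\sqrt{\E n_i}\le3c\sqrt{2NT}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (i), take $M:=\lfloor v\rfloor-5$, $N:=M^4$ and $\sigma:=1-4/M$. Apply Lemma~\ref{lem:fixed}, and apply Lemma~\ref{lem:stop} with a smaller $\varepsilon$.

For (ii), consider a sequence of games $\Gamma_r:=\Gamma(M_r,N_r,\sigma_r)$ with $M_r\ge64$ and
\[
N_r:=M_r^{\lceil1/(\alpha-1/2)\rceil},\qquad\sigma_r:=\tfrac12(\ln M_r)^{\alpha-1}.
\]
The number $c^{(r)}:=M_r/\sqrt{N_r}$ is at most $\min\{M_r^{-1/2},N_r^{\alpha-1}\}$. In particular, these games are well defined. Let $M_r$ increase so quickly that $\ln M_{r+1}\ge2\ln M_r$ and
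\begin{equation}\label{eq:sparse-scales}
\sum_{k<r}(M_k+5)=o\bigl((\ln M_r)^{\alpha-1/2}\bigr),
\qquad
\sum_{k>r}(\sigma_k+4c^{(k)})\le\frac1{\sqrt{2N_r}}.
\end{equation}
Form the product game. An action consists of one action in each $\Gamma_r$, and every loss comes from a single factor.

Let $\varphi(x):=\min\{x^{1-\alpha},x^{1/2-\alpha}\}$. Lemma~\ref{lem:rad} gives
\[
\frac{\Rad(T)}{T^\alpha}\le\sum_r\bigl[\varphi(T/\ln M_r)+5\varphi(T/N_r)\bigr].
\]
This is bounded in $T$, because both $\ln M_r$ and $N_r$ at least double at each step.

The regret in the product is the sum of the regrets in its factors. For $t\in(N_r,2N_r]$, use Lemma~\ref{lem:fixed} in the factors $k\le r$, and the trivial bound $(\sigma_k+4c^{(k)})t$ in the others. By \eqref{eq:sparse-scales},
\[
V(t)\le\Bigl(M_r+o\bigl((\ln M_r)^{\alpha-1/2}\bigr)\Bigr)\sqrt t.
\]
For every large $r$, Lemma~\ref{lem:stop} in the factor $\Gamma_r$ forces regret at least $\bigl(M_r+\frac14(\ln M_r)^{\alpha-1/2}\bigr)\sqrt t$ at some such $t$. The result follows, since $\ln t=O(\ln M_r)$.
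\end{proof}

\section{When Knowing the Horizon Helps}

We now consider symmetric games. The following facts are standard~\cite{RST15}, and we include their short proofs.

\begin{lemma}\label{lem:growth}
In a symmetric game, $\Rad(T)\le V(T)\le12\Rad(T)$, and $V(t)\ge\frac12\sqrt{t/T}\,\Rad(T)$ for $t\ge T$.
\end{lemma}

\begin{proof}
Against the losses $\frac12-\epsilon_s(\ell_s-\frac12)$, with $\ell_s$ predictable, every algorithm has expected regret $\E\,h(\sum_s\epsilon_s\ell_s)$. So $\Rad\le V$. For any random adversary, $D_T\le h\bigl(\sum_s(\E_{P_s}\ell-\ell_s)\bigr)$. Lemma~\ref{lem:dual}, and Lemma~\ref{lem:sparse} with $d_s=\ell_s-\ell^\circ$ and $m=T$, give $V\le12\Rad$.

Finally, let $k:=\lfloor t/T\rfloor\ge t/(2T)$. Repeat each loss in the definition of $\Rad(T)$ for $k$ rounds. Choose subsequent losses using the signs of the block sums, breaking ties by the first sign in the block. These signs are uniform and independent of the absolute block sums, which have mean at least $\sqrt{k/2}$ by Khintchine's inequality. Jensen's inequality gives $\Rad(t)\ge\sqrt{k/2}\,\Rad(T)$.
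\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
If $V(t)/\sqrt t$ is unbounded, then it tends to infinity by Lemma~\ref{lem:growth}. Theorem~\ref{thm:upper}(i) then gives regret $(1+o(1))V(t)$.

Suppose instead that $v<\infty$. Choose $\ell\in\cL$ and $u,u'\in\cU$ with $\ell(u)-\ell(u')=\sigma$. Then $\Rad(1)\ge\sigma/2$, so $v>0$ by Lemma~\ref{lem:growth}. Suppose that an algorithm guarantees $R_t\le b\sqrt t$ for all large $t$. Let $T\to\infty$ along a sequence with $V(T)/\sqrt T\to v$, and put $s:=\lceil p^2T\rceil$.

For the first $s$ rounds, play $\frac12+\epsilon_r(\ell-\frac12)$ with independent uniform signs. Let $S$ be the sum of these signs, and let $E$ be the event $\{\sigma|S|\ge4v\sqrt s\}$. By the central limit theorem, $\Pr(E)\to p$. On $E$, stop. Otherwise, play $T$ more rounds of an independent random adversary with $\E D_T\ge V(T)-1$, which exists by Lemma~\ref{lem:dual}. Call the total length $\tau$.

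The learner's expected loss in the first $s$ rounds is $s/2$. The law of $S$ is symmetric both given $E$ and given its complement. So, given $E$, the better of $u$ and $u'$ has expected loss at most $s/2-2v\sqrt s$. Given the complement, any comparator selected using only the last $T$ rounds has expected loss $s/2$ in the first $s$ rounds. Therefore
\[
\Pr(E)\,2v\sqrt s+\Pr(E^c)\,(V(T)-1)\le\E R_\tau\le b\bigl(\Pr(E)\sqrt s+\Pr(E^c)\sqrt{T+s}\bigr).
\]
Dividing by $\sqrt T$ and taking the limit, we obtain
\[
\frac bv\ \ge\ \frac{2p^2+1-p}{p^2+(1-p)\sqrt{1+p^2}}\ \ge\ \frac{1-p+2p^2}{1-p+\frac32p^2}\ \ge\ 1+\frac{p^2}3.
\]
This proves the stated bound, which rules out regret $(1+o(1))V(t)$.
\end{proof}

\end{document}
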